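# Moving-Target Search in Polylogarithmic Space with an Inadmissible Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem solver can catch a slower target by learning a table over all pairs of states, by memorizing the target's trail, or by consulting a database of shortest paths. With $N$ states, each method may require at least linearly many bits, either in the solver's memory or at individual states. We show that polylogarithmically many bits suffice. For every undirected unit-cost state space and every fixed speed advantage, we construct read-only state labels of $\mathrm{polylog}(N)$ bits that encode an inadmissible heuristic and a few lists of subgoals. Using them, a deterministic solver with look-ahead of depth one and $\mathrm{polylog}(N)$ bits of memory catches a target at distance $d$ in $O(d\log N)$ moves. It observes the target only $\mathrm{polylog}(N)$ times in the entire chase. Both resources are necessary: (1) without precomputed labels the solver needs $\Omega(N)$ bits of memory, and (2) without memory it needs labels of $\Omega(\sqrt N)$ bits.

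## 1 INTRODUCTION

The Moving-Target Search (MTS) algorithm of Ishida and Korf [12] is *complete*: it catches any target that occasionally skips a move. Shimbo and Ishida [16] proved that completeness survives when the heuristic function is inadmissible, and pointed to the lack of a theory of what real-time search can gain from such functions. We study this question for the chief cost of MTS, which is space. With $N$ states, the algorithm may store $N^2$ estimates.

When the goal is stationary, the gain is easy to see. Distance along a spanning tree is an inadmissible heuristic. It can be computed from $O(\log^2N)$ bits per state [13], and it leads to any goal without learning. The route may be long, but the goal waits. Alternatively, $O(\log N)$ bits of memory suffice with no heuristic at all [14].

A moving target does not wait. A solver that is one percent faster than the target, but whose routes are two percent too long, may never catch it. Completeness therefore seems to demand nearly shortest routes, and these are expensive to store. In the standard routing model, any guarantee better than three times the optimal length requires $\Omega(N)$ bits at some state [11]. The known alternative is to retrace the target's steps, which requires watching it constantly and remembering a trail that may be $\Omega(N)$ states long.

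This paper shows that neither expense is necessary. Its main tool (Theorem 1) is that polylogarithmically many *samples* of a walk enable the solver to travel between the ends of the walk almost as quickly as the walk did. This holds although consecutive samples may be far apart, and although the heuristic may overestimate their distance by a logarithmic factor.

Sections 3 and 4 use this tool to prove completeness in polylogarithmic space on every state space (Theorem 2). Section 5 shows that neither short labels alone nor a small memory alone can achieve this. Table 1 places the results among the known ones. Like path databases [6], our method preprocesses the state space. Its constants are very large, and the claims are asymptotic.

**Table 1.** Space and completeness for a fixed small speed advantage ($\tilde O$ hides logarithmic factors)

| Label bits per state | Memory bits | Completeness attainable | Source |
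|---|---|---|---|
| Name only | $\tilde O(N^2)$ | Yes | MTS [12, 16] |
| Name only | $\tilde O(N)$ | Yes | Trail following, cf. [8] |
| $\tilde O(N)$ | None | Yes | Path databases [6] |
| Name only | $o(N)$ | No | Theorem 3 |
| $o(\sqrt N)$ | None | No | Theorem 4 |
| $\mathrm{polylog}(N)$ | $\mathrm{polylog}(N)$ | **Yes** | **Theorem 2** |

## 2 PRELIMINARIES

### 2.1 The MTS problem

The state space is a connected, undirected, simple graph $(X,A)$ with $N\ge4$ states and unit action costs. We write $h^\star(x,y)$ for the shortest distance, and $B(x,r)=\{y\mid h^\star(x,y)\le r\}$. Logarithms have base two.

The target and the solver take turns, the target first. Each moves to an adjacent state, except that the target may skip its move. The target is *caught* when both occupy the same state. For an integer $q\ge2$, the target is *$q$-slow* if it skips at least once in any $q$ consecutive turns of its own. It may otherwise behave arbitrarily, with full knowledge of the solver.

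### 2.2 Modeling the resources of the solver

Every state carries a distinct read-only bit string, its *label*. Labels are computed from $(X,A)$ and $q$, and the same labels serve all chases.

The solver is a deterministic program that knows $N$ and $q$ but has no other built-in knowledge of the state space. On its turn it reads the labels of its own state and of the adjacent states. It may also *observe* the target, that is, read the label of the target's state. It then updates its memory and moves. It cannot leave marks on states.

We use two published results. Both constructions take polynomial time.

**Fact 1 ([2])** *For every $r\ge1$ there is a family of rooted subtrees of $(X,A)$, each of depth $O(r\log N)$, such that every ball $B(x,r)$ is contained in one of them and every state lies in $O(\log N)$ of them.*

**Fact 2 ([13])** *The nodes of a tree with at most $N$ nodes can be given $O(\log^2N)$-bit strings so that the tree distance between two nodes is efficiently computable from their strings.*

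### 2.3 Parameters, chains and sketches

Fix

$$\varepsilon=\frac1{8(q-1)},\quad K=2^{14},\quad \eta=\frac{\varepsilon}{1024K},\quad P=2+\frac{480}{\varepsilon\eta},\quad \beta=\frac{64P}{\eta},$$

$$\Lambda=\lceil\log N\rceil+2,\quad k=\lceil\log(\Lambda+1)\rceil,\quad M=\beta^{4k},$$

$$T=(M+1)\Lambda,\quad L=16M^4\Lambda^2T.$$

Here $P$ and $\beta$ are integers, and $q-1$ divides $\beta$. Since $\beta=q^{O(1)}$, we have $M=(\log N)^{O(\log q)}$. We call a quantity *small* if it is at most $M^{O(1)}$. In particular, $q$, $\Lambda$, $T$ and $L$ are small.

**Definition 1** An *$r$-chain of length $n$* is a sequence of states $u=(u_0,\dots,u_n)$ with $h^\star(u_i,u_{i+1})\le r$ for all $i<n$. Repetitions are allowed. The pair $(u_i,u_{i+1})$ is *leg $i$* of the chain.

**Definition 2** Let $s\ge0$, $t\in\{0,1,2,3\}$ and $j=\min(s,t+1)$. An *$(s,t)$-sketch* is an $M^{s-j}$-chain of length $M^j$. If $s\ge1$, its *outline* is the $M^{s-1}$-chain of length $M$ formed by every $M^{j-1}$-th state, starting with the first.

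A sketch is thus a small, evenly spaced sample of a walk of at most $M^s$ moves. Any two states within distance $M^s$ are the ends of some $(s,t)$-sketch. If $s,t\ge1$, the part of an $(s,t)$-sketch between consecutive states of its outline is an $(s-1,t-1)$-sketch.

## 3 AN INADMISSIBLE HEURISTIC WITH SHORT LABELS

We would like to store many shortest paths, but each state has room for only a few of those that pass through it. We therefore store routes, called *links*, only in part. The uncongested legs of a link are stored exactly, and the others are left to a smaller scale. A weight function, revised over several rounds, decides which links to store and which legs count as uncongested.

### 3.1 The link construction

The construction is carried out separately for each *scale* $r\in\{1,M,M^2,\dots\}$ with $r\le N$, and has $T$ rounds. During a round, every state $x$ has a fixed weight $\nu(x)\ge1$. For a positive integer $\rho$, define the *mass*

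$$m_\rho(x)=\sum_{y\in B(x,\rho r)}\nu(y).$$

Lemma 1 will show inductively that all masses lie in $[1,2^\Lambda)$.

For all integers $1\le\rho\le M$ and $0\le f<\Lambda$, choose a maximal set of states that have $m_\rho\ge2^f$ and are pairwise more than $2\rho r$ apart. Run a breadth-first search from all of them simultaneously, to depth $2\rho r$. The resulting disjoint rooted trees are the *$(\rho,f)$-cells*.

By maximality, every state $x$ belongs to a $(\rho,\lfloor\log m_\rho(x)\rfloor)$-cell, which we denote by $C_\rho(x)$. Its root $z$ satisfies

$$h^\star(x,z)\le2\rho r,\qquad m_\rho(x)\le2m_\rho(z).\tag{1}$$

**Definition 3** Let $u$ be an $r$-chain of length $n$, and let $1\le n,\rho\le M$. The *allowance* of the pair $(u,\rho)$ is

$$Q=\frac{4\,m_\rho(u_0)\,m_\rho(u_n)}{m_{n+7\rho}(u_0)}.\tag{2}$$

Leg $i$ is *light* if $m_4(u_i)\le Q$. The pair is *eligible* if leg $0$ is light. Its *key* is $(n,\rho,p,C_\rho(u_0),C_\rho(u_n))$, where $p$ is the number of light legs.

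Figure 1 gives the construction. It lays shortest paths called *tracks*, each with a designated *origin*. A state $x$ is *saturated* if at least $L$ tracks of the current round, counted with multiplicity, have their origin in $B(x,2r)$.

> 1. Set $\nu(x)\leftarrow1$ for all $x\in X$.
> 2. Repeat for $T$ rounds:
>
>    (a) Compute the masses and cells from $\nu$.
>
>    (b) While there is an eligible pair $(v,\rho)$ such that no state of $v$ is saturated and no link of this round has its key, declare $(v,\rho)$ a *link*. For each of its light legs $i$, lay a track from $v_i$ to $v_{i+1}$ with origin $v_i$.
>
>    (c) For each track of this round, with origin $x$, add $m_4(x)/L$ to $\nu(x)$. Use the masses from Step (a).

**Figure 1.** The link construction at scale $r$

**Lemma 1** *Each round multiplies the total weight by at most $1+1/T$. Hence the total weight always stays below $3N<2^\Lambda$.*

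**Proof** Let $W$ be the total weight at the start of a round. Consider a link $(v,\rho)$ of length $n$, and let $z,z'$ be the roots of $C_\rho(v_0),C_\rho(v_n)$. By (1),

$$B(z',\rho r)\subseteq B(z,(n+5\rho)r)\subseteq B(v_0,(n+7\rho)r).$$

Using (1) again, the allowance of the link is at most

$$16\,m_\rho(z)\,\frac{m_\rho(z')}{m_{n+5\rho}(z)}.$$

Fix $n,\rho,p$ and the indices $f,f'$ of the two cells. A link is then determined by $(z,z')$. For fixed $z$, the balls $B(z',\rho r)$ are disjoint and lie in $B(z,(n+5\rho)r)$, so the fractions above sum to at most one. The balls $B(z,\rho r)$ are also disjoint, so the allowances sum to at most $16W$.

There are at most $M^3\Lambda^2$ choices of the fixed parameters. A link with allowance $Q$ adds at most $MQ/L$ to the total weight. The total increase is therefore at most $16M^4\Lambda^2W/L=W/T$. □

Call a round *clean* for a chain if no state of the chain is saturated at the end of that round.

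**Lemma 2** *(a) In each round, every state lies on at most $L+M$ tracks.*

*(b) Every $r$-chain of length $M$ has a clean round. In such a round, every eligible pair formed from states of this chain has the same key as some link.*

**Proof** (a) Consider the last link that lays a track through $x$, and let $v_i$ be the origin of that track. All tracks through $x$ have their origins in $B(x,r)\subseteq B(v_i,2r)$. Since $v_i$ was not saturated when the link was chosen, fewer than $L$ of them existed then. The link adds at most $M$.

(b) Suppose $x$ is saturated at the end of a round. Each of at least $L$ tracks has an origin $y\in B(x,2r)$, and adds $m_4(y)/L\ge m_2(x)/L$ to the weight of that ball. Thus $m_2(x)$ at least doubles. By Lemma 1, this happens in fewer than $\Lambda$ rounds. The at most $M+1$ states of the chain therefore spoil fewer than $T$ rounds. The second assertion is the termination condition of Step 2(b). □

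### 3.2 The heuristic function

Let $\mathcal F$ consist of the cells and tracks of all rounds and scales, together with the trees of Fact 1 for the radii $1,2,4,\dots,2^{\lceil\log N\rceil}$. By Lemma 2(a), each state lies in a small number of these trees. Define

$$h(x,y)=\min\{\mathrm{dist}_F(x,y)\mid F\in\mathcal F,\ x,y\in F\}.$$

To *descend to $y$* means to move repeatedly to a neighbor $z$ minimizing $h(z,y)$, until $y$ is reached.

**Lemma 3** *We have $h^\star(x,y)\le h(x,y)<N$ and $h(x,y)=O(h^\star(x,y)\log N)$. Descending from $x$ to $y$ takes at most $h(x,y)$ moves.*

**Proof** The bounds follow from Fact 1 and the fact that every member of $\mathcal F$ is a subtree of the state space. If $x\ne y$, the first step towards $y$ in a minimizing tree lowers $h(\cdot,y)$ by at least one. □

**Remark 1** Overestimation is unavoidable here. If a heuristic vanishes at the goal and can be lowered by at least one with a move from every other state, then it is at least $h^\star$. If it is also admissible, it equals $h^\star$. Labels that determine it then determine the whole graph, so by counting they need $\Omega(N)$ bits in the worst case.

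### 3.3 The labels

The *address* of a state $x$ contains:

- its name;
- an identifier and the string of Fact 2 for each tree of $\mathcal F$ containing $x$;
- for each scale and round, the masses $m_1(x),\dots,m_{8M}(x)$, the identifiers of the cells $C_\rho(x)$, and a bit telling whether $x$ ended the round saturated.

All weights are multiples of $L^{-T}$, so addresses have small size. The value $h(x,y)$ is computable from two addresses. The clean rounds, light legs and keys associated with a chain are computable from the addresses of its states. From now on, chains and sketches are stored as lists of addresses.

The *record* of a link $(v,\rho)$ at scale $r=M^{s-1}$ contains its key. For each leg of $v$, it also contains a bit telling whether the leg is light, an $(s-1,0)$-sketch joining the ends of the leg, and an $(s-1,3)$-sketch doing the same. Records have small size.

We file this record in the cell $C=C_\rho(v_0)$. Since the link is eligible, it lays a track with origin $v_0\in C$. By Lemma 2(a), at most $(L+M)|C|$ records are filed in $C$. Sort them by key and hand them out, $L+M$ at a time, to the states of $C$ in preorder. Each state of $C$ also notes the name of its parent and the least and greatest keys held in its subtree.

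The label of a state consists of its address and of the records and notes it receives from all cells containing it.

**Lemma 4** *Labels have small size and can be computed in time polynomial in $N$ and $M$. Starting anywhere in a $(\rho,f)$-cell of scale $r$, the solver can fetch a record filed there, given its key, in at most $4\rho r$ moves. It stays inside the cell while doing so.*

**Proof** A state belongs to a small number of cells and receives at most $L+M$ records from each. This gives the size bound.

To implement Step 2(b), enumerate $v_0,v_n,n,\rho$. These determine the allowance. Dynamic programming over triples (position in the chain, unsaturated state, number of light legs so far) then finds a chain for every attainable $p$. There are polynomially many keys, and hence polynomially many iterations. The remaining steps are clearly polynomial.

To fetch a record, climb to the root of the cell. Then repeatedly move to the child whose key range contains the desired key, until the record is found. Sibling subtrees have disjoint key ranges, and the look-ahead reveals the children and their ranges. Each half of the trip takes at most $2\rho r$ moves. □

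## 4 COMPLETENESS IN POLYLOGARITHMIC SPACE

### 4.1 Lemmas on jumps

Fix a scale $r$ and a round. A *jump* along an $r$-chain $u$ is a triple $(a,b,\rho)$ such that $((u_a,\dots,u_b),\rho)$ is eligible. It *covers* legs $a,\dots,b-1$. We write $n=b-a$ for its length and $p$ for its number of light legs.

The solver will replace a jump by the link with the same key. This costs a detour proportional to $\rho$, but lets it cross $p$ legs without waste. The first lemma provides a jump from any starting point, and will yield routes within a constant factor.

**Lemma 5** *Every infinite $r$-chain has a jump $(0,n,2n)$ with $n\le M/K$ and $p\ge n/512$.*

**Proof** Put $\mu_j=m_{16^j}(u_0)$ and $\delta_j=\log(\mu_{j+1}/\mu_j)$, so that $0\le\delta_j<\Lambda$. Some $j\in\{3,\dots,2k+3\}$ satisfies

$$\delta_j\le1+\delta_{j-1}+\delta_{j-2}.\tag{3}$$

Otherwise $\delta_3>1$ and $\delta_4>2$, and induction gives $\delta_j\ge(3/2)^{j-3}$ throughout this range. This would imply $\delta_{2k+3}\ge(9/4)^k>\Lambda$.

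Take $n=16^j$ and $\rho=2n$. Since $\beta\ge2^{24}$, we have $n\le M/K$. Both $B(u_0,\rho r)$ and $B(u_n,\rho r)$ contain $B(u_0,nr)$, and $n+7\rho<16n$. Hence (2) and (3) give

$$Q\ge4\mu_j^2/\mu_{j+1}\ge\mu_{j-2}.$$

For $0\le i<n/512$ we have $i+4\le n/256$, and so $m_4(u_i)\le\mu_{j-2}$. All these legs are light, including leg $0$. □

For nearly shortest routes, the detours must be much shorter. Call a jump *profitable* if

$$p\ge24\rho/\varepsilon\qquad\text{and}\qquad p\ge\eta^2n/512.\tag{4}$$

The next lemma is the core of the proof.

**Lemma 6** *Let $u$ be an $r$-chain of length $M$, and let $U$ be a set of more than $\eta M$ of its legs. Then there is a profitable jump $(a,b,\rho)$ with $a,b\in U$.*

**Proof** Divide the legs $0,\dots,M-1$ into $\beta$ equal intervals, divide each of these likewise, and continue down to single legs. This gives a tree of *blocks* with $4k$ levels below the root. For a block $I$, put

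$$\mu(I)=m_{4|I|}(u_{\min I}).$$

If $J$ is a child of $I$, inclusion of the corresponding balls gives $\mu(J)\le\mu(I)$. The *class* of leg $i$ is $\lfloor\log m_4(u_i)\rfloor\in\{0,\dots,\Lambda-1\}$.

A child $J$ of $I$ is *$g$-rich* if $2\mu(J)^2\ge2^g\mu(I)$. It is *$g$-marked* if all of the following hold:

- it is $g$-rich;
- it contains a leg of $U$ of class $g$;
- at least $\eta|J|/4$ of its legs have class at most $g$.

*Step 1: for some $g$, some block has at least $P$ children that are $g$-marked.*

Suppose not. Say that a leg $i\in J$ is *low in $J$* if fewer than $\eta|J|/4$ legs of $J$ have class at most that of $i$. Considering a low leg of greatest class shows that fewer than $\eta|J|/4$ legs are low in $J$. Summing over the $4k$ levels, at most $\eta M/2$ legs are low in $2k$ or more non-root blocks.

Let $i$ be any other leg of $U$, and let $g$ be its class. On the blocks containing $i$, the quantity

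$$\varphi(J)=\log\mu(J)-g+1$$

lies in $[1,\Lambda+1]$ and does not decrease from child to parent. If a child $J$ of $I$ is not $g$-rich, then $\varphi(I)>2\varphi(J)$. Hence at most $k$ of the non-root blocks containing $i$ fail to be $g$-rich. As $i$ is low in fewer than $2k$ of them, at least $k$ are $g$-marked.

Now fix $g$ and a set of $k$ levels. By our supposition, the fraction of legs whose blocks at all these levels are $g$-marked is at most $(P/\beta)^k$. Summing over $g$ and the sets of levels, the legs considered in the previous paragraph number at most

$$\Lambda\,2^{4k}(P/\beta)^kM\le(32P/\beta)^kM=(\eta/2)^kM\le\eta M/2.$$

Thus $|U|\le\eta M$, a contradiction.

*Step 2: such a block yields a profitable jump.*

Let $I$ be the block, and let $J,J'$ be its first and last $g$-marked children. Choose legs $a\in J\cap U$ and $b\in J'\cap U$ of class $g$. Put $\ell=|J|$, $\rho=5\ell\le M$ and $n=b-a$.

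Inclusion of balls gives $m_\rho(u_a)\ge\mu(J)$ and $m_\rho(u_b)\ge\mu(J')$. It also gives $m_{n+7\rho}(u_a)\le\mu(I)$, because

$$(a-\min I)+n+7\rho\le(\beta+35)\ell\le4|I|.$$

Since $J$ and $J'$ are $g$-rich,

$$Q\ge4\mu(J)\mu(J')/\mu(I)\ge2^{g+1}.$$

Every covered leg of class at most $g$ is therefore light. In particular leg $a$ is light, so $(a,b,\rho)$ is a jump. The marked children strictly between $J$ and $J'$ give

$$p\ge(P-2)\eta\ell/4=24\rho/\varepsilon.$$

Finally, $n\le\beta\ell$ and $P-2\ge P/2$ give $p/n\ge P\eta/(8\beta)=\eta^2/512$. □

**Corollary 1** *For an $r$-chain of length $M$, choose profitable jumps covering disjoint sets of legs so that the number of covered legs is greatest. Then at most $\eta M$ legs remain uncovered.*

**Proof** Otherwise Lemma 6 gives a profitable jump $(a,b,\rho)$ such that legs $a$ and $b$ are both uncovered. Each chosen jump covers an interval avoiding $a$ and $b$, so this interval lies either strictly between them or outside $[a,b]$. Replacing the jumps of the first kind by $(a,b,\rho)$ covers more legs, a contradiction. □

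### 4.2 The Follow algorithm

The procedure of Figure 2 takes the solver from the first state of a sketch to its last state. The clean round and the records it uses exist by Lemma 2(b).

> 1. If the two ends of the sketch coincide, return. If $s=0$, move to the last state and return.
> 2. Let $u$ be the outline. Choose a round at scale $r=M^{s-1}$ that is clean for $u$.
> 3. Select jumps in that round.
>
>    (a) If $t=0$, extend $u$ by repeating $u_M$. Apply Lemma 5 from position $0$, then from the end of the resulting jump, and so on, until position $M$ is reached or passed.
>
>    (b) If $t\ge1$, select jumps as in Corollary 1.
> 4. Process the jumps and uncovered legs from left to right.
>
>    (a) For an uncovered leg, call Follow on the corresponding $(s-1,t-1)$-sketch.
>
>    (b) For a jump $(a,b,\rho)$, fetch from $C_\rho(u_a)$ the record of the link $(v,\rho)$ with the same key. Descend to $v_0$, and cross the legs of $v$ in order. Cross a light leg by descending to its end. Cross any other leg by calling Follow on its recorded $(s-1,0)$-sketch if $t=0$, and on its recorded $(s-1,3)$-sketch if $t\ge1$. Finally, descend to $u_b$.

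**Figure 2.** The Follow algorithm on an $(s,t)$-sketch

The recursion may pass through many scales, so we cannot afford to lose a factor $1+\varepsilon$ at each. The following proof avoids this loss because the light legs of a link pay for its detour.

**Theorem 1** *On every $(s,3)$-sketch with $M^{s-1}\le N$, Follow reaches the last state in at most $(1+\varepsilon)M^s$ moves. It uses small memory and, for each move, small time per adjacent state.*

**Proof** Put

$$\kappa=1+\varepsilon-K\eta^3=1+\varepsilon-\varepsilon\eta^2/1024\ge1.$$

We show by induction on $s$ that an $(s,t)$-sketch takes at most $c_tM^s$ moves, where

$$c_0=K,\qquad c_t=\kappa+K\eta^t\quad(t=1,2,3).$$

This suffices, since $c_3=1+\varepsilon$. The case $s=0$ is immediate.

Let $s\ge1$ and consider Step 4(b). Fetching the record takes at most $4\rho r$ moves by Lemma 4. Equality of keys places $v_0$ in $C_\rho(u_a)$ and $v_n$ in $C_\rho(u_b)$. By Lemma 3, the descents to $v_0$ and to $u_b$ take at most $4\rho r$ moves each.

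The link has the same $n$ and $p$ as the jump. Each of its light legs has a track, and so takes at most $r$ moves. If each recursive call takes at most $cr$ moves, the jump therefore takes at most

$$\bigl(12\rho+p+c(n-p)\bigr)r=\bigl(cn+12\rho-(c-1)p\bigr)r\tag{5}$$

moves.

Suppose $t=0$. Then $c=K$, $\rho=2n$ and $p\ge n/512$. Since $(K-1)/512\ge25$, expression (5) is at most $(K-1)nr$. The jumps cover all legs of the outline and have total length at most $M+M/K$. They take at most $(K-1)(1+1/K)Mr\le KM^s$ moves.

Suppose $t\ge1$. Then $c=1+\varepsilon$. By (4), expression (5) is at most

$$\bigl((1+\varepsilon)n-\varepsilon p/2\bigr)r\le\kappa nr.$$

An uncovered leg takes at most $c_{t-1}r\le(\kappa+K\eta^{t-1})r$ moves, and by Corollary 1 there are at most $\eta M$ such legs. The total is at most $(\kappa+K\eta^t)Mr=c_tM^s$. This completes the induction.

The recursion has depth $O(\Lambda)$. Each level holds one sketch, its jumps and one record, so the memory is small. Steps 2 and 3 use only the addresses in the sketch and take small time, Step 3(b) by dynamic programming over intervals. A call whose ends differ makes at least one move. Thus, between consecutive moves, the procedure ascends and descends the recursion stack at most once, passing over $O(M)$ trivial legs per level. The time bound follows. □

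### 4.3 Completeness proof

The chase proceeds in phases (Figure 3). At the start of a phase, the solver has just observed the target. It holds a *plan* for reaching the observed state, and an upper bound $R$ on the number of moves in that plan.

> 1. Observe the target, at $y$ say. Let the plan be to descend to $y$, and set $R\leftarrow h(x,y)$, where $x$ is the solver's state.
> 2. While $R\ge M^5/\varepsilon$:
>
>    (a) Let $s$ be greatest with $M^s\le\varepsilon R$. Put $\Delta=M^{s-4}$ and $\tau=q\Delta/(q-1)$.
>
>    (b) Execute the plan, observing the target every $\tau$ turns and on the turn after the plan ends. List these observations after the one that began the phase.
>
>    (c) Repeat the last entry until the number of legs is a multiple of $M^4$. Cut the list into $(s,3)$-sketches. The new plan is to Follow them in order.
>
>    (d) Set $R\leftarrow(1-\frac1{2q})R$.
> 3. From now on, observe the target on every turn and append each state it moves to onto a queue. Execute the plan, and then walk along the queue.

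**Figure 3.** The pursuit algorithm, which stops as soon as the target is caught

**Theorem 2** *For all $N\ge4$ and $q\ge2$ there is a number $\lambda=(\log N)^{O(\log q)}$ with the following property. Every state space with $N$ states has labels of at most $\lambda$ bits, computable in time polynomial in $N$ and $\lambda$, with which the solver of Figure 3 catches every $q$-slow target at initial distance $d$ in*

$$O(q\,d\log N)$$

*moves. The solver uses at most $\lambda$ bits of memory, spends at most $\lambda$ time per adjacent state on each move, and observes the target at most $\lambda$ times in total.*

**Proof** Assume $d\ge1$. By Lemma 3, the initial bound $R_0$ is valid, less than $N$, and $O(d\log N)$. In particular, all scales used in Step 2 have been constructed.

Consider a phase with a valid bound $R$. We have $s\ge5$, so $q-1$ divides $\Delta$, and $\tau$ is a multiple of $q$. In at most $\tau$ consecutive turns the target makes at most $\Delta$ moves. The list in Step 2(b) is therefore a $\Delta$-chain of length at most $\lceil R/\tau\rceil$. It begins where the solver ends the phase, and it ends at the latest observed state.

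Step 2(c) thus produces valid sketches, and their number is at most

$$\left\lceil\frac{R}{\tau M^4}\right\rceil\le\Bigl(1-\frac1q\Bigr)\frac R{M^s}+1.$$

By Theorem 1, and since $M^s\le\varepsilon R$ and $\varepsilon\le1/(4q)$, the new plan takes at most

$$(1+\varepsilon)\Bigl(1-\frac1q+\varepsilon\Bigr)R\le\Bigl(1-\frac1q+2\varepsilon\Bigr)R\le\Bigl(1-\frac1{2q}\Bigr)R$$

moves. Hence the bound remains valid. There are $O(q\log N)$ phases, and together they take at most $2qR_0$ moves.

In Step 3, the queue has at most $R$ entries when the plan ends. During any $q$ further turns the solver removes $q$ entries and the target adds at most $q-1$. The queue therefore empties, and the target is caught, within $O(qR)$ turns. The total number of moves is $O(qR_0)$.

By the choice of $s$, a phase makes at most $R/\Delta+2\le M^5/\varepsilon+2$ observations. Step 3 makes $O(qM^5/\varepsilon)$. The total is small, and so is the memory needed for the lists and the queue. Every phase makes at least one move, since otherwise the target would already be caught. The remaining resource bounds follow from Lemma 4 and Theorem 1. □

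**Remark 2** On a sufficiently long path, even a fully informed solver needs $\Omega(qd)$ moves. The number of moves in Theorem 2 is thus within a factor $O(\log N)$ of the best worst-case bound attainable with unlimited resources.

## 5 INCOMPLETENESS WITHOUT LABELS OR WITHOUT MEMORY

In this section the solver may observe the target on every turn and perform unlimited computation. Only the memory it keeps between turns is counted.

### 5.1 Solvers without precomputed labels

Suppose the label of a state is just its name, fixed independently of the set of actions. The next theorem shows that $\Omega(N)$ bits of memory are then needed at every fixed ratio of speeds, however favorable.

**Theorem 3** *Let $\sigma\ge2$ and $n\ge1$ be integers, and put $\omega=17\sigma$ and $N=10n(2\omega+1)$. Suppose a solver reads only names and has $S<n-\log N-1$ bits of memory. Then on some state space with $N$ states, a target moving at most once in every $\sigma$ turns evades it forever.*

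**Proof** Arrange junctions $c_i$, with $i$ taken modulo $10n$, in a ring. Gadget $i$ consists of states $a_{i,1},\dots,a_{i,\omega}$ adjacent to $c_i$ and states $b_{i,1},\dots,b_{i,\omega}$ adjacent to $c_{i+1}$. It has one further edge, joining $a_{i,\pi_i}$ to $b_{i,\pi_i}$. Choose the indices $\pi_i$ independently and uniformly.

A *configuration* consists of a memory content, a junction $c_i$ for the solver, and one of the junctions $c_{i\pm2n}$ for the target, whose turn it is. By symmetry, consider $c_{i+2n}$. Let the target run to $c_{i+3n}$, moving on every $\sigma$-th turn. This takes $3\sigma n$ turns. Call the configuration *bad* if the solver reaches $c_{i+n}$ or $c_{i-n}$ within these turns.

We bound the probability that it reaches $c_{i+n}$ in time, without first reaching $c_{i-n}$. Fix all indices except $\pi_i,\dots,\pi_{i+n-1}$. This fixes the target's route. For a successful run, record the set of $n$ turns on which the solver first enters the states $a_{j,\pi_j}$, for $i\le j<i+n$.

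This set determines the $n$ free indices, because it allows the run to be simulated. The view from a junction is independent of the indices. When the solver enters $a_{j,l}$ with $\pi_j$ still undetermined, we have $l=\pi_j$ exactly if the turn is in the set. A state $b_{j,l}$ of these gadgets can be entered only after $\pi_j$ has been determined. The probability is therefore at most

$$\binom{3\sigma n}{n}\omega^{-n}\le(3e\sigma/\omega)^n\le2^{-n}.$$

The same argument applies to $c_{i-n}$. There are at most $2^SN$ configurations, and $2^SN\cdot2^{1-n}<1$. Hence some choice of indices has no bad configuration.

On this state space, start from a configuration and let the target run as above. It arrives at $c_{i+3n}$ with the solver strictly between $c_{i-n}$ and $c_{i+n}$. It then waits until the solver enters $c_{i+n}$ or $c_{i+5n}$, as the solver must in order to approach it. This is again a configuration, so the target can repeat its strategy forever. □

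**Remark 3** An accurate admissible heuristic does not remove this obstacle. Take distances in the graph containing *all* edges $(a_{i,l},b_{i,l})$. This heuristic is consistent and underestimates $h^\star$ by at most $4$. It is independent of the indices $\pi_i$, so the theorem still holds when the solver may use it for free.

### 5.2 Solvers without memory

A solver without memory chooses its move from the labels currently visible. This covers greedy pursuit under any fixed heuristic computed from labels, admissible or not.

**Theorem 4** *Let $n>8$ and $N=n^2+4n$. If a solver without memory catches every $16$-slow target on every suitably labeled state space with $N$ states, then some label has at least $n/4-2$ bits.*

**Proof** Let $E$ be an $n\times n$ binary matrix in which every row begins with $0,0,1,1$. There are $2^{n(n-4)}$ such matrices. Form a state space with states $x_i,z_{i,0},z_{i,1},y_j,e_{ij}$, for $1\le i,j\le n$. Join $x_i$ to $z_{i,0}$ and $z_{i,1}$, and join $e_{ij}$ to $y_j$ and $z_{i,E_{ij}}$.

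This graph is obtained by subdividing each edge of a simple triangle-free graph on the $y$- and $z$-states. Its cycles therefore have length at least eight. Consequently, a walk of three moves that never immediately reverses a move is the unique shortest path between its ends.

Suppose all labels have fewer than $n/4-2$ bits. If the solver at $x_i$, with the target at $y_j$, always moved to $z_{i,E_{ij}}$, then the $4n$ labels of the $x$-, $y$- and $z$-states would determine $E$. There are fewer than $2^{n(n-4)}$ such lists of labels. Hence the solver makes the other move for some $E,i,j$. Fix these, and put $b=E_{ij}$.

Any move can be continued without reversals, in at most $15$ further moves, to a walk ending in $x_i,z_{i,b},e_{ij},y_j$:

1. At most three moves lead to some $y_{j_0}$.
2. Choose $j_1\ne j_0$ with $E_{ij_1}=1-b$. At most six moves lead to $y_{j_1}$, through a row different from $i$ and from the row just used.
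3. Six moves lead through $z_{i,1-b}$, $x_i$ and $z_{i,b}$ to $y_j$.

The target starts at distance at least three from the solver, and skips whenever the distance on its turn is at least three. When the distance drops to two, it extends the path from the solver to itself into a walk as above, and starts along that walk.

After each of its moves the distance is three. The distance returns to two only if the solver takes the next step of the same walk. Otherwise the target abandons the walk and skips. If the solver follows all the way, it stands at $x_i$ when the target reaches $y_j$, and then makes the wrong move. The target thus makes at most $15$ consecutive moves, and the distance never falls below two. □

## 6 RELATED WORK

**Moving-Target Search** The completeness proofs of Ishida and Korf [12] and of Shimbo and Ishida [16] let the speed advantage accumulate in a table indexed by pairs of states. They need no preprocessing, and the latter requires only that the target skip infinitely often. Theorem 3 shows that any solver working without preprocessing needs linear memory. Committing to an earlier position of the target, as our phases do, also appears in [12].

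The trailblazer search [8] keeps a map of traversed paths, and compressed path databases [6] store optimal first moves. Neither has a polylogarithmic space bound on general state spaces. Online tracking of mobile users [4] has polylogarithmic overhead, but updates pointers in the network as the user moves.

**Subgoals and routing** Bulitko, Björnsson and Lawrence [7] compress paths into subgoals reachable from one another by hill-climbing. Our records serve the same purpose, recursively and with a worst-case guarantee.

With polylogarithmic tables, the routing scheme of Thorup and Zwick [17] guarantees routes within a roughly logarithmic factor of optimal, which a small speed advantage cannot absorb. The closest precedent for Theorem 1 that we know is due to Roditty and Tov [15]. They use short lists of intermediate nodes to route within a factor $1+\varepsilon$ between designated pairs, with tables of polynomial size. Spreading a dictionary over a tree is a standard device of name-independent routing [3].

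**Spanners** Two ideas in Section 4.1 come from the near-additive spanners of Elkin and Peleg [10] and of Thorup and Zwick [18], surveyed in [9]. One is that the size of a ball can be squared only $O(\log\log N)$ times. The other is to jump from the first to the last dense place on a path. Those constructions bound the total number of edges. Here the load on every state must be bounded as well, and the solver must recognize and follow a shortcut from local information. Partially stored links, and their recursive analysis, meet these requirements.

Greedy selection of links resembles path buying [5], and the revision of weights is an instance of the multiplicative weights method [1].

## 7 CONCLUSION

We have proved two things about the space needed to catch a moving target. (1) On every state space and for every fixed speed advantage, polylogarithmic labels, memory and observations suffice, with a heuristic that is in general inadmissible. (2) Removing either the labels or the memory raises the other requirement to a polynomial in $N$. In particular, a consistent heuristic with error at most four can leave the solver needing linear memory, whereas a suitably structured overestimating heuristic, with its subgoal lists, reduces that need exponentially.

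Several questions remain. We do not know whether the exponent of $\log N$ must grow with $q$, whether the factor $\log N$ in the number of moves is necessary, or whether a similar result holds for directed state spaces. Reducing the constants enough for practical use is also open.
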